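# How Much Can Confounded and Selection Biased Offline Data Reduce Bandit Regret? A Graphical Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a bandit agent that knows a causal graph and holds offline data distorted by hidden confounding and sample selection. A common approach compresses such data into one causal bound per arm. We ask how far any approach can go. We show that each c-component relevant to the reward either carries a hedge, in a sense extended to selection, or is determined by the offline distribution and the selection probabilities. Let $\kappa$ be the least number of joint values of a variable set that separates the actions and contexts from the hedged components. Take any fixed graph with a hedged component, and any domain sizes with a bounded number of selection strata. We prove that the non-contextual minimax regret at large horizons $T$ is $\sqrt{\kappa T}$, up to logarithmic factors. The upper bound extends to contextual bandits, and so does the lower bound under a graphical condition. Per-arm bounds can miss the whole gain. With $K$ arms, even the sharp intervals may leave regret $\Omega(\sqrt{KT})$ where $\tilde O(\sqrt T)$ is attainable.

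## 1 Introduction

A recommender system rarely starts learning from nothing, since it usually has a large log of past interactions. Two biases make the log hard to use. Hidden variables may have influenced both the actions and the rewards, and the chance that a record was kept may depend on its content. An agent that trusts the log can settle on a wrong arm. An agent that ignores it must explore every arm.

Zhang and Bareinboim (2017) proposed to compute an interval for each arm's mean from confounded data and to clip the online confidence bounds to it. Huang and Wu (2023) extended this idea to general causal graphs with both confounding and selection. These works show that biased data can help. They leave open how much it can help on a given graph, and whether intervals are the right information to extract.

We answer these questions in the minimax sense. Biased data can say little about each mean and still confine the vector of means to a space of low dimension. That dimension can be read from the graph, and it governs the regret.

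We make three contributions.

1. For every graph, we derive linear features of the mean reward from the offline distribution. Hedges require $\kappa$ features, and this number is optimal up to a factor depending on the graph. Selection with a bounded number of strata multiplies it only by logarithms, even when selection makes the c-factors unrecoverable.
2. We give an online algorithm with regret $\tilde O(\sqrt{\kappa T})$ and a matching lower bound. The lower bound rests on a construction that changes all hedged components at once while keeping the offline distribution exactly fixed.
3. On the example graph of Huang and Wu, we show that every agent restricted to sharp per-arm bounds is suboptimal by a factor of order $\sqrt K$, up to logarithms.

## 2 Background

We use structural causal models (Pearl 2009). The acyclic graph $\mathcal G$ has $n$ observed variables $\mathbf V$ and a childless binary selection node $S$. Each observed variable $j$ has a finite domain $\Omega_j$ with at least two values, and $\Omega_{\mathbf W}=\prod_{j\in\mathbf W}\Omega_j$. Hidden variables $\mathbf U$ are independent roots with arbitrary domains. A model gives each node a kernel $P(v_j\mid pa_j,\mathbf u)$ that depends only on its observed and hidden parents. We write $Pa(\cdot)$ for observed parents and count each node among its own ancestors.

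**Confounding Bias.** A bidirected edge joins two nodes that share a hidden parent. This includes $S$. A node set is *connected* if the bidirected edges inside it connect it. The *c-components* of a set are its maximal connected subsets. The *c-factor* of $\mathbf A\subseteq\mathbf V\cup\{S\}$ is

$$Q[\mathbf A]=\mathbb E_{\mathbf U}\prod_{j\in\mathbf A}P(v_j\mid pa_j,\mathbf U).$$

We use two standard identities for positive c-factors (Tian and Pearl 2002).

- **(F1)** If $\mathbf A'\subseteq\mathbf A$ and $Pa(\mathbf A')\cap\mathbf A\subseteq\mathbf A'$, then $Q[\mathbf A']=\sum_{\mathbf A\setminus\mathbf A'}Q[\mathbf A]$.
- **(F2)** If $\mathbf A'$ is a union of c-components of $\mathbf A$, then $Q[\mathbf A]=Q[\mathbf A']\,Q[\mathbf A\setminus\mathbf A']$. Moreover, in any topological order, $Q[\mathbf A']=\prod_{j\in\mathbf A'}Q[\mathbf A_{\le j}]/Q[\mathbf A_{<j}]$.

**Sample Selection Bias.** The offline distribution is $P_S(\mathbf v)=P(\mathbf v\mid S=1)$. We always evaluate c-factors at $S=1$ and never use (F1) to sum over $S$. We consider the models with $P(\mathbf v)>0$ and $P(S=1\mid\mathbf v)\ge\rho$ for all $\mathbf v$. The known constant $\rho\in(0,1/4]$ enters our bounds only through $\log(1/\rho)$.

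## 3 Related Works

**Identification and Bounds under Compound Biases.** Shpitser and Pearl (2006) showed that hedges are the only obstruction to identification under confounding. Bareinboim and Tian (2015) and Correa, Tian, and Bareinboim (2019) developed recovery algorithms under selection. Abouei et al. (2024) and Chen and Mooij (2026) treat further identification problems with selection. Sharp bounds on a single query can be written as polynomial programs (Zhang, Tian, and Bareinboim 2022), and sometimes as linear programs (Bellot 2026). We need a different quantity, namely the number of directions in which the whole reward function remains undetermined.

Our lower bound combines the parity idea behind hedges with the perturbations of the uniform distribution used by Evans (2018). Overlapping hedges are handled with the bookkeeping of polymer models (Kotecký and Preiss 1986).

**Offline Data in Bandit Learning.** Causal intervals are used by Zhang and Bareinboim (2017), Gong and Zhang (2023), and Huang and Wu (2023). Bareinboim, Zhang, and Lee (2026) give a recent account. Bellot, Malek, and Chiappa (2023) build priors from data in related environments, and Cheung and Lyu (2024) obtain optimal rates given a numerical bound on the bias.

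Two lines of work are closest to our upper bound. Tennenholtz et al. (2021) use confounded data to lower the dimension of a reward that is assumed linear. Lu et al. (2020) assume that the distribution of the reward's parents is known under every arm, and Liu, Attias, and Roy (2024) reduce such problems to linear bandits. We assume neither linearity nor known interventional distributions. To our knowledge, no earlier work gives matching regret bounds for biased offline data on general graphs.

## 4 Algorithm Framework

The graph has action variables $\mathbf X$, context variables $\mathbf C$, and a reward $Y\in\{0,1\}$, all disjoint. We assume $Pa(\mathbf C)\subseteq\mathbf C$, but contexts may be confounded with any node. Some action variable has a directed path to $Y$, since otherwise all arms are equal. We call $\mathbf I=\mathbf X\cup\mathbf C$ the *inputs* and put $K=|\Omega_{\mathbf X}|$.

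In round $t$ a fresh unit is drawn from the unselected population. The agent sees $\mathbf c_t$, chooses $\mathbf x_t\in\Omega_{\mathbf X}$, and observes the reward. For $a=(\mathbf x,\mathbf c)$ the mean reward is $\mu(a)=P(Y=1\mid do(\mathbf x),\mathbf c)$. The minimax regret is

$$R_T^*=\inf_{\text{agent}}\ \sup_{\text{model}}\ \mathbb E\sum_{t=1}^T\Big(\max_{\mathbf x}\mu(\mathbf x,\mathbf c_t)-\mu(\mathbf x_t,\mathbf c_t)\Big),$$

where the agent knows the graph, the domains, $\rho$, $T$, and the model's offline distribution $P_S$. Finite offline samples are treated in Theorem 4.

Let $\mathbf H$ consist of $Y$ and the non-input variables with a directed path to $Y$ that avoids $\mathbf X$. Put $\mathbf D=\mathbf H\cup\mathbf C$. The *components* $\mathbf D_1,\dots,\mathbf D_m$ are the c-components of $\mathbf D$ that meet $\mathbf H$. Since $P(\mathbf d\mid do(\mathbf x))=Q[\mathbf D]$ and $P(\mathbf c)=Q[\mathbf C]$, (F1) and (F2) give

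$$\mu(a)=\sum_{\mathbf h:\,y=1}\ \prod_{i=1}^m q_i,\qquad q_i=\frac{Q[\mathbf D_i]}{\sum_{\mathbf D_i\setminus\mathbf C}Q[\mathbf D_i]}.\tag{1}$$

The factor $q_i$ depends only on its *scope* $\Gamma_i=\mathbf D_i\cup Pa(\mathbf D_i)$.

**Definition 1 (Hedged Component).** A *hedge* for $\mathbf D_i$ is a connected set $\mathbf F$ with $\mathbf D_i\subsetneq\mathbf F\subseteq\mathbf V\cup\{S\}$ in which every node outside $\mathbf D_i\cup\{S\}$ has a child in $\mathbf F$. If a hedge exists, we call $\mathbf D_i$ and its scope *hedged*.

**Definition 2 (Residual Dimension).** Let $\mathcal G^\circ$ be the undirected graph on $\mathbf H\cup\mathbf I$ that joins any two variables in a common scope. A *separator* is a set $\mathbf W$ that meets every path in $\mathcal G^\circ$ from $\mathbf I$ to a hedged scope. Endpoints count, and paths of length zero are included. The *residual dimension* is

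$$\kappa=\min_{\text{separators }\mathbf W}|\Omega_{\mathbf W}|.$$

Thus $1\le\kappa\le|\Omega_{\mathbf I}|$, and $\kappa=1$ if nothing is hedged. A minimum vertex cut with weights $\log|\Omega_j|$ computes it.

Next let $\mathbf Z$ be the set of ancestors of $S$ in $\mathbf V$. Let $\mathbf Z_S$ be the c-component of $\mathbf Z\cup\{S\}$ containing $S$, and put $\mathbf Z_0=\mathbf Z\setminus\mathbf Z_S$. By (F2), the selection probability

$$s=P(S=1\mid\mathbf z)=Q[\mathbf Z_S]\big/Q[\mathbf Z_S\setminus\{S\}]$$

depends only on $\mathbf B=(\mathbf Z_S\cup Pa(\mathbf Z_S))\setminus\{S\}$. If $S$ has no hidden parent, then $\mathbf B=Pa(S)$.

**Definition 3 (Selection Strata).** Selection is *simple* if $\mathbf Z_0$ consists of inputs, contains its own observed parents, and has no bidirected edge to a node outside it. We set $\nu=0$ for simple selection and $\nu=|\Omega_{\mathbf B}|$ otherwise.

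Simple selection includes no selection, selection on hidden variables, selection on unconfounded root contexts, and selection confounded with all of its ancestors. Case-control sampling has $\nu=2$.

**Theorem 1 (Minimax Regret).** *For every graph there is a constant $c_{\mathcal G}$ such that the following hold for all domain sizes.*

*(a) For all $T\ge2$,*

$$R_T^*\le c_{\mathcal G}\sqrt{\kappa T}\,\big(c_{\mathcal G}\log T\,\log(1/\rho)\big)^{\nu/2}\log^{3/2}(KT).$$

*If $\nu=0$ and no component is hedged, then $R_T^*=0$.*

*(b) Suppose some component is hedged. Suppose also that it is the only one, or that every hedged scope contains $\mathbf C$. The latter always holds when $\mathbf C=\emptyset$. Then for all $T\ge(12\kappa)^{4n^3}$,*

$$R_T^*\ge2^{-n-5}\sqrt{\kappa T}.$$

As an illustration, let an item $X_1$ with a million values act on $Y$ through a mediator $M$ with ten values. Let a binary display choice $X_2$ act on $Y$ directly and be confounded with it. Only the component $\{Y\}$ is hedged, the best separator is $\{M,X_2\}$, and $\kappa=20$. If logging depends on the reward, we add $Y\to S$. Then $\nu=2$ and $\kappa$ is unchanged.

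The agent behind part (a) works in two phases. It computes features offline and then runs a linear bandit algorithm online. All proofs are in the Appendix.

## 5 Deriving Causal Features under Confounding and Selection Biases

### 5.1 Recovering Unhedged Components

We first act as if $s$ were known. Algorithm 1 adapts the usual identification recursion by keeping $S$ until it can be split from the target component.

**Algorithm 1: Recovering a Factor**

*Input:* a component $\mathbf D_i$ and tables $P_S$ and $s$.

1. Set $\mathbf E\leftarrow\mathbf V\cup\{S\}$. Maintain $Q[\mathbf E]$ as described in Appendix A.
2. Repeat until $\mathbf E$ stops changing:
   - (a) Keep only the ancestors of $\mathbf D_i\cup(\mathbf E\cap\{S\})$ in the subgraph on $\mathbf E$.
   - (b) Keep only the c-components of $\mathbf E$ that contain $\mathbf D_i$ or $S$.
3. If $\mathbf E$ has two c-components, delete the one containing $S$ and return to line 2.
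4. If $\mathbf E=\mathbf D_i$, return $q_i$ as defined in (1). Otherwise return HEDGED.

**Lemma 1.** *Algorithm 1 returns HEDGED exactly when $\mathbf D_i$ is hedged. Otherwise it expresses $q_i$ in the entries of $P_S$ and $s$ using only sums, products, and quotients. The nesting depth of products and quotients is bounded in terms of $n$. Under simple selection, the output does not depend on the positive table supplied for $s$.*

### 5.2 Features via a Separator

Cutting the sum (1) along a separator writes $\mu$ as a combination of $\kappa$ functions that involve only unhedged factors. These functions still depend on the unknown $s$. Because their formulas contain no subtraction, they extend analytically in $\log s$ to a region whose width depends only on the graph. A short Taylor expansion then replaces $s$ by a few more linear coefficients.

**Theorem 2 (Causal Features).** *There are constants $\Lambda\ge4$ and $c_{\mathcal G}$, depending only on the graph, with the following property. Let $T\ge2$, and let a table $\hat P$ satisfy $|\hat P(\mathbf v)/P_S(\mathbf v)-1|\le\eta\le1/\Lambda$ for all $\mathbf v$. From $\hat P$ one can compute a linear space $\mathcal L$ of functions on $\Omega_{\mathbf I}$, of dimension at most*

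$$d=\kappa\,\big(c_{\mathcal G}\log T\,\log(1/\rho)\big)^{\nu},$$

*that contains a function uniformly within $\Lambda\eta+1/T$ of $\mu$. If $\nu=0$ and $\eta=0$, it contains $\mu$.*

### 5.3 What the Offline Data Cannot Reveal

The classical hedge argument gives two models that the data cannot distinguish. The next theorem gives enough such models to fill the separator, up to a constant factor.

**Theorem 3 (Freedom of Hedged Components).** *Suppose some component is hedged. There are an integer $k$ with $\kappa/4^n\le2^k\le\kappa$, functions $b,\lambda_1,\dots,\lambda_k:\Omega_{\mathbf I}\to\{\pm1\}$, an offline distribution, a context distribution, and a number*

$$\tfrac12(12\kappa)^{-n^3-n^2-n}\le\Delta_0\le\tfrac14$$

*with the following properties.*

1. *Each bit $\lambda_p$ depends only on $\mathbf x$ or only on $\mathbf c$. The context bits are independent and uniform. For every $\mathbf c$, the choice of $\mathbf x$ can set $b$ and the action bits arbitrarily.*
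2. *Each bit is declared visible to at least one hedged component. Under the hypothesis of Theorem 1(b), every context bit is visible to all of them.*
3. *For each hedged $i$, let $g_i$ be any $[-1,1]$-valued function of the bits visible to it. Then some model with the given offline and context distributions has*

$$\mu(a)=\frac12+\Delta_0\,b(a)\prod_{i\text{ hedged}}g_i.\tag{2}$$

Taking monomials for the $g_i$ shows that the reward functions compatible with this offline distribution span at least $\kappa/4^n$ dimensions. Under simple selection, Theorem 2 shows that they never span more than $\kappa$. This conclusion does not need the extra hypothesis of Theorem 1(b).

## 6 Online Bandit Learning with Causal Features

Let $d'=\dim\mathcal L$. Choose inputs $a_1,\dots,a_{d'}$ that maximize the absolute determinant of a basis of $\mathcal L$ evaluated at them. This is the barycentric spanner of Awerbuch and Kleinberg (2004). By Cramer's rule, there are vectors $\psi(a)\in[-1,1]^{d'}$ with $f(a)=\sum_j\psi_j(a)f(a_j)$ for all $f\in\mathcal L$.

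We run the layered form of LinUCB (Auer 2002; Chu et al. 2011) on these features. Takemura et al. (2021) showed that this design tolerates approximation error. We include an analysis for completeness.

**Algorithm 2: Layered LinUCB with Causal Features**

Set $\bar\ell=\lceil\log_2T\rceil$ and $\beta=2+\sqrt{\log(2KT^3)}$. Start with empty sets of rounds $\Psi_1,\dots,\Psi_{\bar\ell}$. Write $\psi_t$ and $y_t$ for the feature and reward of round $t$, and define

$$M_\ell=\frac{\mathrm{Id}}{d'}+\sum_{t\in\Psi_\ell}\psi_t\psi_t^\top,\qquad\|\psi\|_\ell^2=\psi^\top M_\ell^{-1}\psi,\qquad\hat\mu_\ell(a)=\psi(a)^\top M_\ell^{-1}\sum_{t\in\Psi_\ell}\psi_ty_t.$$

In round $t$, make all arms active. For $\ell=1,\dots,\bar\ell$:

1. If an active arm has $\beta\|\psi(\mathbf x,\mathbf c_t)\|_\ell>2^{-\ell}$, play the first such arm, add $t$ to $\Psi_\ell$, and end the round.
2. Otherwise deactivate every arm whose estimate $\hat\mu_\ell$ is more than $2^{1-\ell}$ below the best active estimate.

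If all layers are passed, play any active arm.

**Theorem 4 (Regret with Causal Features).** *In the setting of Theorem 2, the expected regret of Algorithm 2 is*

$$O\Big(\big(\sqrt{dT}+\Lambda\eta\sqrt d\,T\big)\log^{3/2}(KT)\Big),$$

*with a universal implied constant. If $\hat P$ is the empirical distribution of $N$ independent offline records, the same bound holds with*

$$\eta=\sqrt{\frac{3\log(2T/p_{\min})}{Np_{\min}}},\qquad p_{\min}=\min_{\mathbf v}P_S(\mathbf v).$$

*The agent may play arbitrarily if $\hat P$ has an empty cell.*

Some dependence on $\nu$ is unavoidable. Consider $X\to Y$ with both variables pointing to $S$, so that $\kappa=1$ and $\nu=2K$. Let $X$ be uniform. For any means in $[1/4,3/4]$, the choice $s(x,y)=1/(4P(y\mid x))$ makes the offline distribution uniform. The agent then faces an ordinary $K$-armed bandit.

## 7 Comparison with Prior Causal Bounds

After renaming variables, the example graph of Huang and Wu (2023, Figure 2) is

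$$C_1\to X_1\to M\to Y,\qquad C_2\to X_2\to Y,\qquad C_1\to Y,\qquad M\to S,\qquad M\leftrightarrow Y.$$

The mediator $M$ is binary. The only component is $\{M,Y\}$, and it has no hedge. Hence $\kappa=1$ and $\nu=2$, and Theorem 1 gives regret $\tilde O(\sqrt T)$ for any numbers of users and items.

The *sharp interval* of an input $a$ runs from the infimum to the supremum of $\mu(a)$ over all models with the given offline distribution. No valid causal bound is narrower.

**Theorem 5 (Limits of Per-Arm Bounds).** *On this graph, let $X_2$ have $K_2\ge2$ values and let the other variables be binary. Every agent that uses the offline distribution only through the sharp intervals has worst-case regret at least $\sqrt{K_2T}/32$ for all $T\ge K_2$.*

Improving the bounding algorithm therefore cannot close the gap. The useful information lies in how the means of different arms vary together.

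## 8 Conclusion

We characterized the value of biased offline data through the residual dimension $\kappa$. With a hedged component and a bounded number of selection strata, the non-contextual problem is as hard as a $\kappa$-armed bandit at large horizons, up to logarithms and a factor depending on the graph.

The result has four limits. For non-simple selection with many strata, our bounds need not match. With several hedged components that see different contexts, we prove only the upper bound on regret. The lower bound requires a horizon that is a large polynomial in $\kappa$. Finally, it assumes that the agent observes only contexts and rewards, which is the feedback used by the algorithms of Huang and Wu. Their protocol also reveals the other variables online. Our upper bound remains valid there, but smaller regret may be possible.

## Appendix A. Proof of Lemma 1

**Detecting hedges.** Suppose the algorithm ends with $\mathbf E\ne\mathbf D_i$. Then $\mathbf E$ is connected, and each of its nodes has a directed path inside $\mathbf E$ to $\mathbf D_i\cup\{S\}$. So $\mathbf E$ is a hedge.

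Conversely, let $\mathbf F$ be a hedge. Following children inside $\mathbf F$ leads from any of its nodes to $\mathbf D_i\cup\{S\}$, so line 2(a) keeps $\mathbf F$. Since $\mathbf F$ is connected and contains $\mathbf D_i$, lines 2(b) and 3 keep it too. The algorithm therefore returns HEDGED.

**Maintaining the tables.** Fix a topological order that lists $\mathbf Z$, then $S$, then the remaining nodes. We store $Q[\mathbf E]$ and, while $S\in\mathbf E$, also $Q[\mathbf E\cap\mathbf Z]$. Initially,

$$P(S=1)=\Big(\sum_{\mathbf z}\frac{P_S(\mathbf z)}{s}\Big)^{-1},\quad Q[\mathbf V\cup\{S\}]=P(S=1)P_S(\mathbf v),\quad Q[\mathbf Z]=P(S=1)\frac{P_S(\mathbf z)}{s}.$$

In line 2(a), both tables are updated by (F1), and $S$ is not summed out.

In lines 2(b) and 3 we use (F2), which needs the c-factor of each initial segment of $\mathbf E$. If $S\notin\mathbf E$, or if the segment contains $S$, we obtain it from $Q[\mathbf E]$ by (F1). Otherwise it is an initial segment of $\mathbf E\cap\mathbf Z$, and we obtain it from $Q[\mathbf E\cap\mathbf Z]$. The new set $\mathbf E\cap\mathbf Z$ is a union of c-components of the old one, so (F2) updates that table as well.

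The set $\mathbf E$ shrinks at most $n+1$ times, and each update adds $O(n)$ nested products and quotients. In the final expression, we fix the variables outside $\Gamma_i$ at arbitrary values. This does not affect the true factor $q_i$.

**Simple selection.** The first pass of line 2(a) keeps all of $\mathbf Z$. The first pass of line 2(b) removes $\mathbf Z_0$. Indeed, $\mathbf Z_0$ has no bidirected edge to the outside, and the connected set $\mathbf D_i$ contains a non-input.

A directed path from $\mathbf Z_S$ to $S$ cannot enter $\mathbf Z_0$, which contains its own parents. Hence all of $\mathbf Z_S$ stays in $\mathbf E$ until line 3 deletes $S$. In particular, the table for $\mathbf E$ is never summed over a variable of $\mathbf Z$.

By induction, changing $s$ multiplies that table by a function of $\mathbf z$ only. Such a function cancels from the ratio in (F2) at every node after $S$. The set left by line 3 contains only nodes after $S$. Its table, and hence the output, does not depend on $s$. ∎

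## Appendix B. Proof of Theorem 2

**Separation.** Let $\mathbf W$ be a separator with $|\Omega_{\mathbf W}|=\kappa$. Let $\mathbf L$ be the set of nodes reachable from $\mathbf I\setminus\mathbf W$ in $\mathcal G^\circ-\mathbf W$, and let $\mathbf R=(\mathbf H\cup\mathbf I)\setminus(\mathbf L\cup\mathbf W)$. Let $\mathcal J$ index the scopes that meet $\mathbf L$.

Each scope is a clique. So the scopes in $\mathcal J$ lie in $\mathbf L\cup\mathbf W$, and the others lie in $\mathbf R\cup\mathbf W$. No scope in $\mathcal J$ is hedged, and $\mathbf R$ contains no input. Equation (1) becomes

$$\mu(a)=\sum_{\mathbf w}\varphi(a,\mathbf w)\,\theta(\mathbf w),\tag{3}$$

where

$$\varphi(a,\mathbf w)=\sum_{\mathbf l}\mathbf 1[(\mathbf l,\mathbf w)\text{ agrees with }a]\prod_{i\in\mathcal J}q_i,\qquad\theta(\mathbf w)=\sum_{\mathbf r}\prod_{i\notin\mathcal J}q_i\ge0.$$

The indicator $\mathbf 1[y=1]$ is inserted into $\theta$ if $Y\in\mathbf R$, and into $\varphi$ otherwise. By Lemma 1, each $\varphi(a,\mathbf w)$ is either identically zero or a subtraction-free expression in $P_S$ and $s$. Its depth in binary products and quotients is at most some $h\ge1$ that depends only on the graph. Put $\Lambda=4^h$.

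**Stability.** Evaluate such an expression at any positive inputs. Then multiply each input by a complex number within $\epsilon\le1/\Lambda$ of $1$. We claim that no denominator vanishes and that the new value $\varphi'$ satisfies

$$|\varphi'-\varphi|\le\Lambda\epsilon\,\varphi.\tag{4}$$

A sum of positive terms does not increase the largest relative error, however many terms it has. If two operands have relative error at most $\epsilon'\le1/4$, their product and quotient have relative error at most $3\epsilon'$. Induction on the depth proves (4).

If $\nu=0$, evaluate the expressions at $\hat P$ and $s\equiv1$, and let $\mathcal L$ be the span of the resulting $\kappa$ functions of $a$. Lemma 1, (3), and (4) give the claim, because $\theta\ge0$ and $\mu\le1$.

**Expansion in the selection probabilities.** Suppose $\nu>0$. Write the true selection table as $s=e^{-\tau}$ with $\tau\in[0,\log(1/\rho)]^\nu$. For a complex vector $\tau'$, let $\hat\varphi_{\tau'}$ be the expression evaluated at $\hat P$ and $e^{-\tau'}$.

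Take a grid of spacing $\delta=1/(4\Lambda)$ that covers the cube, with at most $2+4\Lambda\log(1/\rho)$ points per axis. Choose a grid point $\tau_0$ with $\|\tau-\tau_0\|_\infty\le\delta/2$, and define

$$G_a(\zeta)=\sum_{\mathbf w}\hat\varphi_{\tau_0+\zeta(\tau-\tau_0)}(a,\mathbf w)\,\theta(\mathbf w).$$

By (3) and (4), $|G_a(1)-\mu(a)|\le\Lambda\eta$. In particular, $G_a(1)\le2$.

For complex $|\zeta|\le2$, each entry of the selection table has relative distance at most $e^\delta-1\le1/(2\Lambda)$ from its value at $\zeta=0$. So $G_a$ is holomorphic near this disc, and (4) gives $|G_a(\zeta)-G_a(0)|\le G_a(0)/2$. It follows that $G_a(0)\le4$ and $|G_a(\zeta)|\le6$.

By Cauchy's estimate, the $j$th Taylor coefficient of $G_a$ is at most $6\cdot2^{-j}$ in absolute value. Truncating at degree $J=\lceil\log_2(6T)\rceil$ therefore changes $G_a(1)$ by at most $1/T$. By the chain rule, the truncated sum is a linear combination of the functions

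$$a\mapsto\partial^\alpha_{\tau'}\hat\varphi_{\tau'}(a,\mathbf w)\big|_{\tau'=\tau_0},\qquad|\alpha|\le J,\quad\mathbf w\in\Omega_{\mathbf W},$$

with coefficients independent of $a$. Let $\mathcal L$ be the span of these functions over all grid points. Its dimension is at most $\kappa\,(J+1)^\nu(2+4\Lambda\log(1/\rho))^\nu$. ∎

## Appendix C. Proof of Theorem 3

We route bits from the inputs to the hedged scopes, specify the c-factors we want, and then build a model that has them.

### C.1 Routing

Give node $j$ of $\mathcal G^\circ$ the capacity $k_j=\lfloor\log_2|\Omega_j|\rfloor-1\ge0$. Let $k$ be the least total capacity of a separator. Since $2^{k_j}\le|\Omega_j|\le4\cdot2^{k_j}$, we have $\kappa/4^n\le2^k\le\kappa$.

By the integer max-flow min-cut theorem, there are $k$ simple paths from $\mathbf I$ to the hedged scopes, repetitions allowed, that use each node $j$ at most $k_j$ times. Shorten each path so that only its first node is an input and only its last node lies in a hedged scope. Every edge of a path then lies in an unhedged scope. Assign it to one such scope.

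For each $j\in\mathbf V$, map $\Omega_j$ onto a *code* of $\pm1$ bits. The code consists of a sign $b_j$ and one label $\lambda_{j,p}$ for each path $p$ through $j$. The capacities make this possible. Choose a positive distribution $\pi_j$ on $\Omega_j$ under which the code is uniform. Take $b_Y=2Y-1$ and $b_S=2S-1$, let $\pi_S$ be uniform, and write $\pi_{\mathbf A}=\prod_{j\in\mathbf A}\pi_j$.

Let $\lambda_p(a)$ be the label of path $p$ at its first node. Declare it visible to a hedged component if the path ends in that component's scope.

This gives property 2. With one hedged component, every bit is visible to it. If every hedged scope contains $\mathbf C$, then every path starting at a context has length zero and ends in all hedged scopes.

### C.2 The Desired Factors

For each $j\in\mathbf H\setminus\{Y\}$ choose a child $\mathrm{ch}(j)\in\mathbf H$. Choose also one action variable $X_0$ and a child $\mathrm{ch}(X_0)\in\mathbf H$. These children exist because a child of a non-context is a non-context. Define

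$$e_j=b_j\prod_{v:\,\mathrm{ch}(v)=j}b_v\quad(j\in\mathbf H),\qquad e_j=b_j\quad(j\in\mathbf C).$$

For fixed inputs, the $e_j$ with $j\in\mathbf H$ are independent uniform signs under $\pi_{\mathbf H}$, since they are a triangular transformation of the $b_j$. They are independent of the labels, and

$$\prod_{j\in\mathbf H}e_j=b_Y\,b_{X_0}.\tag{5}$$

For unhedged $i$, let $g_i$ be the product of the indicators $\mathbf 1[\lambda_{u,p}=\lambda_{v,p}]$ over the path edges $(u,v)$ assigned to $\Gamma_i$. For hedged $i$, evaluate the given function $g_i$ on the labels at the last nodes of its visible paths. In both cases $g_i$ depends only on labels in $\Gamma_i$. Put

$$\varepsilon=(12\kappa)^{-n(n+1)},\qquad f_i=\varepsilon\,g_i\prod_{j\in\mathbf D_i}e_j.$$

Fix a hedge $\mathbf F_i$ for each hedged $i$.

**Lemma 2.** *There is a model on $\mathcal G$, with every kernel at least $\pi_j/2$, such that for every $\mathbf A\subseteq\mathbf V\cup\{S\}$,*

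$$Q[\mathbf A]=\pi_{\mathbf A}\prod_{i=1}^m\Big(1+f_i\,\mathbf 1[\mathbf D_i\subseteq\mathbf A]-f_i\,\mathbf 1[i\text{ hedged and }\mathbf F_i\subseteq\mathbf A]\Big).\tag{6}$$

*Proof.* **Step 1: a family of models.** A *gadget* $\gamma$ consists of a nonempty connected support $\mathbf E_\gamma$ and, for each $j\in\mathbf E_\gamma$, a function $r_{\gamma,j}(v_j,pa_j)$. This function must have mean zero in $v_j$ under $\pi_j$. Take finitely many gadgets with $\sum_\gamma|r_{\gamma,j}|\le1/2$ at every node.

For each gadget, choose a bidirected spanning tree of its support. Place a fresh uniform sign on every tree edge, stored in a common hidden parent of the edge's endpoints. Let $\omega_{\gamma,j}$ be the product of the signs on the tree edges at $j$. The kernels

$$P(v_j\mid pa_j,\mathbf u)=\pi_j(v_j)\Big(1+\sum_{\gamma:\,j\in\mathbf E_\gamma}\omega_{\gamma,j}\,r_{\gamma,j}(v_j,pa_j)\Big)$$

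are normalized and are at least $\pi_j/2$.

Expand their product over $\mathbf A$. Each node picks either $1$ or one gadget. If a gadget is picked by a nonempty proper subset of its support, then some tree edge has exactly one endpoint in that subset. The term has expectation zero. Hence

$$Q[\mathbf A]=\pi_{\mathbf A}\sum_{\mathcal F}\ \prod_{\gamma\in\mathcal F}\ \prod_{j\in\mathbf E_\gamma}r_{\gamma,j},\tag{7}$$

where $\mathcal F$ ranges over families of gadgets with pairwise disjoint supports inside $\mathbf A$.

**Step 2: expanding the target.** A *pattern* picks some of the indices $i$. For each, it picks either the set $\mathbf D_i$ with weight $f_i$ or, if $i$ is hedged, the set $\mathbf F_i$ with weight $-f_i$. Its support is the union of its sets, and its weight is the product of their weights. Call a nonempty pattern *linked* if the intersection graph of its sets is connected.

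Every pattern splits uniquely into linked patterns with disjoint supports. Conversely, linked patterns with disjoint supports use different indices, since both sets with index $i$ contain $\mathbf D_i$. So the product in (6) is the sum, over families of linked patterns with disjoint supports inside $\mathbf A$, of the product of their weights.

By (7), it suffices to write the weight of each linked pattern as a sum of products $\prod_jr_{\gamma,j}$, using gadgets with the same support as the pattern.

**Step 3: realizing a linked pattern.** Its support $\mathbf E$ is connected. Its weight has absolute value at most $\varepsilon$ and depends only on codes in $(\mathbf E\cup Pa(\mathbf E))\setminus\{S\}$.

Let $j\ne S$ be a node of $\mathbf E$ with no child in $\mathbf E$. By Definition 1, $j$ cannot lie in $\mathbf F_i\setminus\mathbf D_i$ for a picked hedge. So it lies in $\mathbf D_i$ for exactly one picked index. If $\mathrm{ch}(j)$ is defined, it lies outside $\mathbf E$. Therefore $b_j$ occurs exactly once as a factor of the weight.

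Expand the weight into multilinear monomials in the code bits. There are at most $2^{n(k+1)}\le(2\kappa)^n$ monomials, each with coefficient at most $\varepsilon$ in absolute value. We turn each monomial into a gadget.

First give every $j\in\mathbf E$ the factor $b_j$, recalling that $b_S=1$ at $S=1$. By the previous paragraph, each bit that remains in the monomial after dividing by these factors is of one of two kinds:

- It is a label of a node of $\mathbf E$. Give it to that node.
- It is a bit of a node with a child in $\mathbf E$. Give it to such a child.

Each local factor is now $b_j$ times labels of $j$ and bits of its parents, so it has mean zero in $v_j$. Split the absolute value of the coefficient into $|\mathbf E|$ equal factors, and give its sign to one node. Then $|r_{\gamma,j}|\le\varepsilon^{1/(n+1)}=(12\kappa)^{-n}$.

There are at most $3^n$ patterns, hence at most $(6\kappa)^n$ gadgets. Thus $\sum_\gamma|r_{\gamma,j}|\le2^{-n}\le1/2$, as Step 1 requires. ∎

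### C.3 The Offline and Online Distributions

The model of Lemma 2 is positive and has $P(S=1\mid\mathbf v)\ge1/4\ge\rho$. We apply (6) to three sets.

- For $\mathbf A=\mathbf V\cup\{S\}$, every hedged $f_i$ cancels. The offline distribution therefore does not depend on the hedged $g_i$.
- For $\mathbf A=\mathbf C$, all indicators vanish. The context distribution is $\pi_{\mathbf C}$.
- For $\mathbf A=\mathbf D$, no hedge lies in $\mathbf A$, since $\mathbf D_i$ is a maximal connected subset of $\mathbf D$. Thus $P(\mathbf h\mid do(\mathbf x),\mathbf c)=\pi_{\mathbf H}\prod_i(1+f_i)$.

Expand $2\mu(a)-1=\mathbb E_{\pi_{\mathbf H}}[b_Y\prod_i(1+f_i)]$. Every component meets $\mathbf H$. By (5) and the independence of the $e_j$, only the term containing all the $f_i$ survives. Hence

$$2\mu(a)-1=\varepsilon^m\,b(a)\,\mathbb E_{\pi_{\mathbf H}}\prod_{i=1}^mg_i,\qquad b(a)=b_{X_0}\prod_{j\in\mathbf C\cap\bigcup_i\mathbf D_i}b_j.$$

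The unhedged $g_i$ force all labels along path $p$ to equal $\lambda_p(a)$. This event has probability $2^{-r}$, where $r\le kn$ is the total number of path edges.

We obtain (2) with $\Delta_0=\varepsilon^m2^{-r-1}$. The stated bounds on $\Delta_0$ follow from $1\le m\le n$ and $2^k\le\kappa$. Property 1 holds because the code maps are onto and $\pi_{\mathbf C}$ makes the context codes uniform. ∎

## Appendix D. Proof of Theorem 4

Put $\epsilon=\Lambda\eta+1/T$. We may assume $\epsilon\le1$ and $d\le T$, since otherwise the claim follows from the trivial bound $T$. Take $f\in\mathcal L$ with $|f-\mu|\le\epsilon$. Then $f=\psi^\top\vartheta$ with $\|\vartheta\|_2\le2\sqrt{d'}$.

**Layer sizes.** Put $\Phi=2d'\log(1+d'T)$. We use the elliptical potential inequality (Abbasi-Yadkori, Pál, and Szepesvári 2011, Lemma 11). With each norm taken just before its round is added, it gives

$$\sum_{t\in\Psi_\ell}\min\{1,\|\psi_t\|_\ell^2\}\le2\log\frac{\det M_\ell}{\det(\mathrm{Id}/d')}\le\Phi.$$

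Every term is at least $4^{-\ell}/\beta^2$. Therefore

$$|\Psi_\ell|\le4^\ell\beta^2\Phi.\tag{8}$$

**Confidence.** Generate the reward of a round $t$ stored in layer $\ell$ as $\mathbf 1[u_{\ell,t}\le\mu(\mathbf x_t,\mathbf c_t)]$, with independent uniform variables $u_{\ell,t}$. By induction on time, the rounds and arms in layer $\ell$ are determined by the contexts and the uniform variables of earlier layers. Conditionally on these, the rewards in layer $\ell$ are independent.

Fix a current input $a$, and let $w_t=\psi(a)^\top M_\ell^{-1}\psi_t$. Then $\sum_{t\in\Psi_\ell}w_t^2\le\|\psi(a)\|_\ell^2$. Writing $\mu_t$ and $f_t$ for the values in round $t$,

$$\hat\mu_\ell(a)-\mu(a)=\sum_tw_t(y_t-\mu_t)-\frac{\psi(a)^\top M_\ell^{-1}\vartheta}{d'}+\sum_tw_t(\mu_t-f_t)+f(a)-\mu(a).$$

Apply Hoeffding's inequality and a union bound over rounds, layers, and arms. With probability at least $1-1/T$, the first term is always at most $(\beta-2)\|\psi(a)\|_\ell$ in absolute value. The second is at most $2\|\psi(a)\|_\ell$, and the third is at most $\epsilon\sqrt{|\Psi_\ell|}\,\|\psi(a)\|_\ell$.

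On this event, whenever layer $\ell$ is passed, (8) shows that all active arms satisfy

$$|\hat\mu_\ell-\mu|\le2^{-\ell}+\epsilon',\qquad\epsilon'=\epsilon(1+\sqrt\Phi).$$

**Regret.** Passing layer $\ell$ lowers the best active mean by at most $2\epsilon'$. Each surviving arm is within $4\cdot2^{-\ell}+2\epsilon'$ of the previous best active mean. So an arm played in layer $\ell$ has regret at most $8\cdot2^{-\ell}+2\bar\ell\epsilon'$. An arm played after the last layer has regret at most $4/T+2\bar\ell\epsilon'$.

By (8) and the Cauchy–Schwarz inequality, the expected regret is at most

$$8\sum_\ell2^{-\ell}\,\mathbb E|\Psi_\ell|+2\bar\ell\epsilon'T+5\ \le\ 8\beta\sqrt{\Phi\bar\ell T}+2\bar\ell\epsilon'T+5.$$

This has the claimed order.

**Finite samples.** There are at most $1/p_{\min}$ cells. If the stated $\eta$ is at most $1/\Lambda$, the multiplicative Chernoff bound shows that all cells have relative error at most $\eta$ with probability at least $1-1/T$. Failure adds at most $1$ to the expected regret. If $\eta>1/\Lambda$, the claim follows from the trivial bound $T$. ∎

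## Appendix E. Proof of Theorem 1

Part (a) is Theorem 4 with $\eta=0$. If $\nu=0$ and no component is hedged, Lemma 1 and (1) determine $\mu$, so the regret is zero.

For part (b), we apply the change-of-measure argument of Auer et al. (2002) to the models of Theorem 3. Let $\alpha$ be the vector of action bits, with $A$ possible values. Let $\xi$ be the vector of context bits, with $G$ possible values. Then $AG=2^k$. Set

$$\Delta=\tfrac18\sqrt{2^k/T}.$$

Since $n\ge2$, we have $2n^3+2n^2+2n+1\le4n^3$. The assumption on $T$ therefore gives $\Delta\le\Delta_0$.

For each $\xi$, draw an action-bit vector $\alpha^*(\xi)$ and a sign $\sigma(\xi)$, all independent and uniform. For each hedged $i$, let $g_i$ indicate that its visible action bits agree with $\alpha^*(\xi)$. Multiply one of these functions by $\sigma(\xi)\Delta/\Delta_0$. This is allowed because every hedged component sees $\xi$. Theorem 3 gives models with a common offline distribution and

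$$\mu(a)=\tfrac12+\Delta\,\sigma(\xi)\,b(a)\,\mathbf 1[\alpha=\alpha^*(\xi)].$$

A round costs at least $\Delta$ unless the agent chooses $(\alpha,b)=(\alpha^*(\xi),\sigma(\xi))$.

Fix a class $\xi$ and the parameters of all other classes. Let $\mathbb P_0$ be the law of the interaction when all means in class $\xi$ are $1/2$. Let $N_\alpha$ count the rounds of this class with action bits $\alpha$. Then $\sum_\alpha\mathbb E_0N_\alpha=T/G$.

For $\Delta\le1/4$, the Bernoulli divergence satisfies

$$\mathrm{kl}\big(\tfrac12,\tfrac12\pm\Delta\big)=-\tfrac12\log(1-4\Delta^2)\le4\Delta^2.$$

The chain rule gives $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\alpha^*,\sigma})\le4\Delta^2\,\mathbb E_0N_{\alpha^*}$. By the inequalities of Pinsker and Jensen, the total variation distance averaged over $(\alpha^*,\sigma)$ is at most

$$\sqrt{2\Delta^2T/(AG)}<\tfrac14.$$

Now condition on round $t$ having class $\xi$, an event independent of the past. Under $\mathbb P_0$, the agent picks the correct pair with average probability $1/(2A)\le1/2$. Under the true law, this probability is therefore at most $3/4$.

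This holds for every class and every round. The average regret is at least

$$\frac{\Delta T}{4}=\frac{\sqrt{2^kT}}{32}\ge2^{-n-5}\sqrt{\kappa T}.\qquad∎$$

## Appendix F. Proof of Theorem 5

Let $\Delta=\frac18\sqrt{K_2/T}$. For a value $x^*$ of $X_2$, put $\sigma(x_2)=1$ if $x_2=x^*$, and $\sigma(x_2)=-1$ otherwise. Let the inputs be independent and uniform, and let $M$ be independent of them. Set

$$P(M=1)=\tfrac34,\qquad s(1)=\tfrac14,\qquad s(0)=\tfrac34,$$

$$P(Y=1\mid M,x_2)=\tfrac12+\Delta(2M-1)\sigma(x_2).$$

Under the offline distribution, $M$ is uniform.

Any model with this offline distribution has a population distribution proportional to $P_S/s'$, for some table $s'(M)$ with entries in $[\rho,1]$. Every such table occurs. In this graph $\mu(a)=P(Y=1\mid a)$, so the compatible reward functions are exactly

$$\tfrac12+\Delta u\,\sigma(x_2),\qquad|u|\le\frac{1-\rho}{1+\rho}.$$

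All sharp intervals are therefore equal and do not depend on $x^*$.

The true mean is $(1+\Delta)/2$ at $x_2=x^*$ and $(1-\Delta)/2$ elsewhere. Draw $x^*$ uniformly. Let $\mathbb P_0$ be the law of the interaction when the agent receives the same intervals but all means are $(1-\Delta)/2$. Each pull with $x_2=x^*$ contributes

$$\Delta\log\frac{1+\Delta}{1-\Delta}\le4\Delta^2$$

to the divergence from $\mathbb P_0$. As in Appendix E, the average total variation distance is below $1/4$. In each round the agent therefore picks $x^*$ with average probability at most $1/K_2+1/4\le3/4$. Its average regret is at least $\Delta T/4=\sqrt{K_2T}/32$. ∎
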